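\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\let\epsilon\varepsilon
\def\X{\mathcal X}
\def\N{\mathbb N}
\def\E{\mathbb E}
\def\HM{\mathcal H}
\def\one{\mathbf 1}
\def\la{\mathtt a}
\def\lb{\mathtt b}
\def\lc{\mathtt c}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Predicting without time averaging every process that has an accurate
finite-state hidden Markov predictor is impossible, and the critical order of
accuracy is $1/\log n$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
After each observation of a finite-valued sequence, a predictor forecasts the
conditional distribution of the next one. Suppose that all we know about the
source is that some stationary ergodic hidden Markov chain with finitely many
states forecasts it with an error that vanishes almost surely. Can one
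predictor do the same for all such sources? The time-averaged version of this
question is known to have a positive answer. We show that without averaging the
answer is negative, and we find the order of accuracy at which it changes. A
single predictor is almost surely consistent on every source for which the
error of some such chain is $o(1/\log n)$. On the other hand, for any
$\omega_n\to\infty$, the error of every predictor has upper limit at least
$1/2$ on some binary source for which the error of such a chain vanishes and is
eventually at most $\omega_n/\log n$.
\end{abstract}

\section{Introduction}
A sequence $x_1,x_2,\dots$ is drawn from an unknown distribution $\mu$, and at
each time $n$ we have to estimate $\mu(\cdot|x_1,\dots,x_n)$. Someone who uses a
family of models for this task seldom believes that $\mu$ is one of them. A more
reasonable belief is that some member of the family would give good forecasts,
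if only we knew which. The question is whether this weaker belief is enough to
learn to forecast.

D.~Ryabko and B.~Ryabko \cite{RR15} proved that it is not enough when the family
consists of all stationary ergodic processes, or even of hidden Markov chains
with countably many states. They observed that it is enough for hidden Markov
chains with finitely many states, the error being the expected Kullback--Leibler
(KL) divergence averaged over time. They also discussed how their negative
result depends on the notion of error, in particular for almost sure convergence
without averaging. That discussion does not cover the positive side of the
boundary. The distinction matters: an averaged guarantee allows infinitely many
completely wrong forecasts, while an unaveraged one says that from some time on
every forecast can be trusted.

Here we study the finite-state case with almost sure, unaveraged convergence in
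both the assumption and the goal. The predictors in the family are the stationary
ergodic finite-state hidden Markov chains, with any number of states and no
positivity conditions. The source need not be stationary. Let $e_n$ be the error
at time $n$ of a chain that is accurate for the source, so that $e_n\to0$, and
let $\bar e_n$ be the average of its first $n$ errors. We prove the following.
\begin{itemize}
\item There is no universal predictor, even if $e_n\le\omega_n/\log n$ eventually,
where $\omega_n$ is a given sequence tending to infinity arbitrarily slowly.
There is none under the assumption $\bar e_n=O(1/\log n)$ either. Every predictor
fails for almost every member of a one-parameter family of chains with a bounded
number of states (Theorem~\ref{th:no}).
\item There is one predictor whose error is almost surely at most
$e_n+O\big((\bar e_n+\sqrt{\log n/n})\log n\big)$. It is therefore consistent
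whenever $\bar e_n=o(1/\log n)$, and in particular whenever $e_n=o(1/\log n)$
(Theorem~\ref{th:yes}).
\end{itemize}
For ergodic finite-memory processes no rate is needed
(Proposition~\ref{pr:mem}). Thus, without averaging, impossibility does not
require infinitely many hidden states. It sets in between finite memory and
finitely many hidden states.

The logarithm arises as follows. At time $n$ a finite-state chain effectively uses
only the last $O(\log n)$ symbols, so a change of size $r$ in its parameters
changes its forecast by $O(r\log n)$. The positive result requires proving this
along the trajectories of a source that may be singular with respect to the
chain. For the negative result, the source has to stay close to two chains at
once, until a moment at which they disagree completely. Gradually increasing
disagreements would give the parameter away too early. We avoid them by building
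chains that are sensitive to their parameter only on words that exhibit an
exceptionally good rational approximation of a fixed number.

\noindent{\bf Prior work.} The problem was formulated in \cite{R11} and is called
the middle case in the book \cite{R20}. For average KL divergence, \cite{R11}
solves it for finite-memory processes, and \cite{RR15} notes the extension to
finitely many hidden states. The negative result of \cite{RR15} stores an
arbitrary deterministic sequence in the states of a chain, a device that is not
available with finitely many states.

Almost sure prediction without averaging is Cover's forward estimation problem
\cite{Cover}, known in game theory as weak merging \cite{KL}. It has been studied
mainly for sources that belong to the given family. It is impossible for all
stationary ergodic sources \cite{Bailey,BR88}, and the counterexample of
\cite{BR88} has countably many hidden states (see also \cite{GMY}). Morvai and
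Weiss \cite{MW} showed that it is possible for stationary ergodic sources whose
conditional probabilities depend continuously on the past. Finite-state hidden
Markov chains need not have this property.

Exponential loss of memory in hidden Markov chains was proved by Birch
\cite{Birch} under positivity and by Travers \cite{Travers} under a
path-mergeability condition. The form we need is obtained by adapting the
exterior-square argument that Benoist, Fraas, Pautrat and Pellegrini \cite{BFPP}
used for quantum trajectories. Selecting a model from an increasing sequence of
closed sets follows Dembo and Peres \cite{DP}. In the negative result, the
amplification of a weak numerical test by repetition, conditionally on a rare
event, is in the spirit of Freivalds \cite{Fr}. The diagonal argument is a
relative of the locking-sequence argument of \cite{BB}.

\section{Preliminaries}
The alphabet $\X$ is finite, logarithms are natural, and $x_{i..j}$ stands for
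$x_i,\dots,x_j$. A \emph{source} is a probability measure $\mu$ on $\X^\infty$. We
write $\mu(w)$ for the probability that the sequence starts with the word $w$, and
$\mu(w|u):=\mu(uw)/\mu(u)$. A \emph{predictor} $\rho$ assigns a distribution
$\rho(\cdot|u)$ on $\X$ to each word $u$. Its error and its average error are the
random variables
$$
e_n(\mu,\rho):=\frac12\sum_{a\in\X}\big|\mu(a|x_{1..n})-\rho(a|x_{1..n})\big|,
\qquad
\bar e_n(\mu,\rho):=\frac1n\sum_{t=0}^{n-1}e_t(\mu,\rho).
$$
We say that \emph{$\rho$ predicts $\mu$} if $e_n(\mu,\rho)\to0$ $\mu$-a.s. On the
binary alphabet, the constant forecast $1/2$ never has error above $1/2$.

A source $\nu$ acts as a predictor through its conditional probabilities, and we
put $e_n(\mu,\nu):=1$ when $\nu(x_{1..n})=0$. Consequently, if $\nu$ predicts $\mu$,
then $\mu(w)>0$ implies $\nu(w)>0$.

A \emph{representation with $k$ states} consists of nonnegative $k\times k$
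matrices $M_a$, $a\in\X$, whose sum $P$ is stochastic, and a probability row
vector $\pi=\pi P$. It defines the stationary source
$$
\nu(w)=\pi M_w\one,\qquad M_w:=M_{w_1}\cdots M_{w_{|w|}}.
$$
Let $\HM_k$ be the set of these sources, with $\HM_0:=\emptyset$. Clearly
$\HM_{k-1}\subset\HM_k$. Let $\HM$ be the set of ergodic members of
$\bigcup_k\HM_k$.

A representation is \emph{irreducible} if $P$ is, and then it defines an ergodic
source. Conversely, every representation of $\nu\in\HM$ with the least possible
number of states is irreducible. Indeed, $\nu$ is a convex combination of the
stationary sources defined by the closed classes of $P$. Being ergodic, it equals
one of them, and by minimality that class contains all the states.

\section{Main results}
\begin{theorem}\label{th:no}
Let $\X=\{0,1\}$. There is a family $\nu_{\alpha,\theta}\in\HM$,
$\alpha,\theta\in[0,1]$, with a bounded number of states and with the following
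property. For every sequence $\omega_n\to\infty$ there is an $\alpha$ such that, for
every predictor $\rho$ and Lebesgue-almost every $\theta\in(1/3,2/3)$, the chain
$\nu=\nu_{\alpha,\theta}$ satisfies both statements below.
\begin{itemize}
\item[(i)] It predicts a source $\mu$ for which, $\mu$-a.s.,
$$
e_n(\mu,\nu)\le\frac{\omega_n}{\log n}\ \text{ for all large }n,
\qquad\text{and}\qquad
\limsup_{n\to\infty}e_n(\mu,\rho)\ge\frac12 .
$$
\item[(ii)] For every $\delta<1/2$ it predicts a source $\mu$ for which the same
holds with $\delta$ in place of $1/2$ and, in addition,
$\bar e_n(\mu,\nu)=O(1/\log n)$ $\mu$-a.s.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: the chains.}
Let $z$ be a word over the auxiliary alphabet $\{\la,\lb,\lc\}$. Let $B=B(z)$ and
$R=R(z)$ be its numbers of letters $\lb$ and $\lc$. Cutting $z$ after each $\lc$
gives $R$ \emph{blocks} and a possibly empty remainder. Let the $i$th block have
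length $\ell_i\ge1$ and contain $b_i$ letters $\lb$. Define
$$
H(z):=\prod_{i=1}^R\cosh(\alpha\ell_i-b_i),\qquad
F_+(z):=R^6e^{\theta|z|},\qquad
F_-(z):=R^6e^{B}+(|z|+1)^5H(z)e^{\theta|z|}.
$$

Consider the functions of the form $z\mapsto uW_{z_1}\cdots W_{z_{|z|}}v$, with
nonnegative vectors $u,v$ and nonnegative matrices $W_\la,W_\lb,W_\lc$. They are
closed under sums and products, by taking direct sums and tensor products. They
include $e^{\theta|z|}$ and $e^B$. They include $R$ and $|z|+1$, since letters can
be counted with $\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$. They
also include $H$. To see this, use three states $+1,-1,0$, each of initial weight
$1$. A state $s=\pm1$ has a loop of weight $e^{s\alpha}$ on $\la$, a loop of weight
$e^{s(\alpha-1)}$ on $\lb$, and a transition of weight $e^{s\alpha}/2$ on $\lc$ to
each of the three states. The state $0$ has only loops of weight $1$ on $\la$ and
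$\lb$, and the final vector is its indicator.

Hence $F_\pm(z)=uW_{z_1}\cdots W_{z_{|z|}}v_\pm$ in a fixed dimension, with entries
bounded uniformly in $\alpha,\theta$. Fix $\lambda\in(0,1)$ so small that, for all
$\alpha,\theta$, the entries of $\lambda u$ sum to at most $1/2$, each row of
$\lambda W_\la,\lambda W_\lb,\lambda W_\lc$ sums to at most $1/e$, and
$\lambda(v_++v_-)\le\one$.

A \emph{round} is generated as follows. Draw independently and uniformly from
$\{\la,\lb,\lc,\text{stop}\}$ until the first stop. This gives the word $z$ with
probability $4^{-|z|-1}$. Then append the label $+$ or $-$ with probability
$\lambda^{|z|+2}F_\pm(z)$, and the label $*$ otherwise. A finite-state chain can do
this: it starts according to $\lambda u$, moves according to the matrices
$\lambda W$, and chooses the label according to $\lambda v_\pm$. All missing
probability leads to the label $*$, through an extra state if the round is not yet
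over. Write the round in binary using the code
$$
\la\mapsto1,\quad\lb\mapsto01,\quad\lc\mapsto001,\quad
*\mapsto0001,\quad-\mapsto00001,\quad+\mapsto000001,
$$
which takes finitely many further states, and concatenate independent rounds. The
states reachable from the beginning of a round form an irreducible chain. Its
stationary output is $\nu_{\alpha,\theta}$.

Every occurrence of $0001$ ends a round. After a first such occurrence, the
conditional probabilities of $\nu_{\alpha,\theta}$ depend on the parameters in at
most two positions of each round. When the current round consists of the code of
$z$ followed by $000$, respectively by $0000$, the next symbol is $0$ with
probability
$$
f_\theta(z):=\lambda^{|z|+2}\big(F_+(z)+F_-(z)\big),
\qquad\text{respectively}\qquad
g_\theta(z):=\frac1{1+D(z)+e^{B-\theta|z|}} .
$$
Here $D(z):=(|z|+1)^5H(z)/R^6$; if $R=0$, then $D=\infty$ and $g_\theta=0$. From
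these formulas,
\begin{equation}\label{eq:der}
f_\theta(z)\le\tfrac12e^{-|z|},\qquad
|\partial_\theta f_\theta(z)|\le|z|f_\theta(z)\le1,\qquad
|\partial_\theta g_\theta(z)|\le|z|g_\theta(z)\le|z|\min\{1,1/D(z)\}.
\end{equation}

\emph{Step 2: the choice of $\alpha$.}
Let $\|y\|$ be the distance from $y$ to the nearest integer. Suppose that the
continued fraction $\alpha=[0;a_1,a_2,\dots]$ has convergents with denominators
$d_k$. The standard estimates and the best approximation property of convergents
\cite{Kh} give
$$
\|d_k\alpha\|\le\frac1{a_{k+1}d_k},\qquad
q\|q\alpha\|\ge\frac1{a_{k+1}+2}\quad\text{for }d_k\le q<d_{k+1}.
$$
We choose indices $k_1<k_2<\cdots$ inductively, and write $q_j:=d_{k_j}$ and
$q_0:=1$. We take $a_{k_j+1}:=q_j^2$, and let all other partial quotients be $1$.
Put
$$
\kappa_j:=\frac1{q_{j-1}^2+2},\qquad S_j:=2^{11}\kappa_j^{-4}.
$$
These numbers are known before $k_j$ is chosen. So we can take $k_j$ large enough
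that
\begin{equation}\label{eq:q}
q_j\ge j^2S_j\qquad\text{and}\qquad\omega_n\ge j^2S_j\ \text{ for all }n\ge q_j.
\end{equation}
Then $\alpha<2/3$, $\|q_j\alpha\|\le q_j^{-3}$, and $q\|q\alpha\|\ge\kappa_j$ for
$1\le q<q_j$.

We claim that short words are insensitive to $\theta$:
\begin{equation}\label{eq:short}
|\partial_\theta g_\theta(z)|\le\min\{|z|,S_j\}\qquad\text{if }|z|<q_j/2.
\end{equation}
We may assume that $R\ge1$. At least $R/2$ blocks have length at most
$Q:=2|z|/R<q_j$, and each of them has $|\alpha\ell_i-b_i|\ge\kappa_j/Q$. Using
$\cosh y\ge e^{y^2/4}$ for $|y|\le1$ and $e^y\ge y^2/2$ for $y\ge0$, we get
$$
H(z)\ge\exp\Big(\frac{R\kappa_j^2}{8Q^2}\Big)
=\exp\Big(\frac{R^3\kappa_j^2}{32|z|^2}\Big)\ge\frac{R^6}{S_j|z|^4}.
$$
Thus $|z|/D(z)\le S_j$, and \eqref{eq:short} follows from \eqref{eq:der}.

In contrast, there are very sensitive words of length $m_j:=3q_j^7$. Let $b$ be the
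integer nearest to $\alpha q_j$. For $\tau\in[1/3,2/3]$, form the \emph{key word}
$z_{j,\tau}$ from $q_j^6$ copies of the block $\la^{q_j-1-b}\lb^b\lc$, followed by a
run of $\lb$'s and a run of $\la$'s. Choose the two runs so that the total length
is $m_j$ and $B=\lfloor\tau m_j\rfloor$. This is possible because the blocks occupy
$m_j/3$ positions. Since $\cosh y\le e^{y^2/2}$,
$$
H(z_{j,\tau})\le e^{1/2},\qquad
D(z_{j,\tau})\le\frac{2(4q_j^7)^5}{q_j^{36}}=\frac{2^{11}}{q_j}.
$$
Fix $T\in\N\cup\{\infty\}$, and put $T_j:=\min\{j,T\}$ and $r_j:=T_j/m_j$. We have
$g_{\tau+r_j}(z_{j,\tau})\ge1-2^{11}/q_j-e^{-T_j}$ and
$g_{\tau-r_j}(z_{j,\tau})\le e^{1-T_j}$. Therefore
\begin{equation}\label{eq:gap}
g_{\tau+r_j}(z_{j,\tau})-g_{\tau-r_j}(z_{j,\tau})\ge2\delta_j,
\qquad\delta_j:=\frac12-\frac{2^{10}}{q_j}-2e^{-T_j}.
\end{equation}

\emph{Step 3: hiding the parameter.}
A \emph{trial} of level $j$, with centre $\tau\in[1/3,2/3]$ and parameter
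$\theta\in\{\tau-r_j,\tau+r_j\}$, consists of
$N_j:=\lceil2(4/\lambda)^{m_j+2}\rceil$ independent rounds. The words $z$ have the
same law as before, but the two probabilities $(f,g)$ are now
$$
\begin{cases}
\big(f_\tau(z),\,g_\tau(z)\big)&\text{if }|z|<q_j/2,\\
\big(\lambda^{m_j+2},\,g_\theta(z)\big)&\text{if }z=z_{j,\tau}.
\end{cases}
$$
For all other words $f=0$, so that the position governed by $g$ is never reached.

Consider the errors of $\nu_{\alpha,\theta}$ during such a trial. For a word with
$|z|<q_j/2$, its two errors are at most $r_j$ and $r_j\min\{|z|,S_j\}$, by
\eqref{eq:der} and \eqref{eq:short}. For every other word, the key word included,
the trial only lowers $f_\theta(z)$. This causes one error of at most
$e^{-q_j/2}\le1/m_j\le r_j$. Hence, in a round with word $z$,
\begin{equation}\label{eq:round}
\text{each error is at most }S_jr_j,\quad
\text{and the errors sum to at most }(1+|z|)r_j.
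\end{equation}

Run the trial after a binary history $x$. Its \emph{decisive moment} is the first
time at which the current round consists of the code of $z_{j,\tau}$ followed by
$0000$. Each round reaches this position with probability at least
$(\lambda/4)^{m_j+2}$. So the decisive moment occurs with probability at least
$1-e^{-2}>2/3$. Say that the trial \emph{succeeds} if this moment occurs and the
probability that $\rho$ then assigns to $0$ differs from $g_\theta(z_{j,\tau})$ by at
least $\delta_j$. Up to the decisive moment, the two trials with centre $\tau$
generate data with the same law. By \eqref{eq:gap}, at least one of them succeeds
with probability at least $1/3$.

Call $\theta\in(1/3,2/3)$ \emph{exposed at $(x,j)$} if some trial of level $j$ with
parameter $\theta$, run after $x$, succeeds with probability at least $1/3$. We have
just seen that, of any two parameters at distance $2r_j$, at least one is exposed
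at $(x,j)$. Let $Z_{x,J}$ be the set of parameters that are not exposed at $(x,j)$
for any $j\ge J$. It is a Borel set, since a success probability is a countable sum,
over histories, of Borel functions of $\theta$. Its difference set omits the numbers
$2r_j$, $j\ge J$, which tend to $0$. By Steinhaus's theorem, the difference set of a
set of positive Lebesgue measure contains a neighbourhood of $0$. So $Z_{x,J}$ is
null. Taking the union over $x$, $J$ and $T$, we find that almost every $\theta$ has
the following property: for every $T$ and every $x$, it is exposed at $(x,j)$ for
infinitely many $j$.

\emph{Step 4: the source.}
Fix such a $\theta$, fix $T$, and let $\nu:=\nu_{\alpha,\theta}$. The source $\mu$
outputs $0001$ and then runs trials with parameter $\theta$, one after another.
When a new trial is due after the history $x$, it takes the least $j$ such that $j$
exceeds all previous levels, $N_j\ge|x|$, and $\theta$ is exposed at $(x,j)$. It then
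runs a trial of level $j$ whose success probability is at least $1/3$, taking the
smaller centre if there is a choice.

These choices are functions of the history, so the conditional probabilities of
$\mu$ are those of the current trial. By the conditional Borel--Cantelli lemma,
almost surely infinitely many trials succeed. Hence
$$
\limsup_{n\to\infty}e_n(\mu,\rho)\ge\lim_{j\to\infty}\delta_j=\tfrac12-2e^{-T}
\qquad\mu\text{-a.s.}
$$

It remains to bound the errors of $\nu$. If round number $t$ belongs to a trial of
level $j$, then $t\le2N_j$. So $\log(t+1)\le cm_j$ for a constant $c$. The words
$z^{(1)},z^{(2)},\dots$ of the rounds are i.i.d.\ and have finite mean length.
Therefore, almost surely, if $x_{n+1}$ lies in round $t$, then $t\le n=O(t)$. In
particular $\log n\le2cm_j$ for large $n$. By \eqref{eq:round} and \eqref{eq:q},
$$
e_n(\mu,\nu)\le\frac{jS_j}{m_j}\le\frac1{q_j},
$$
so $\nu$ predicts $\mu$. If $n<q_j$, this bound is less than $1/n$. If $n\ge q_j$,
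then \eqref{eq:q} gives $jS_j/m_j\le(2c/j)\,\omega_n/\log n$. In both cases
$e_n(\mu,\nu)\le\omega_n/\log n$ for large $n$. Taking $T=\infty$ proves (i).

For (ii), take a finite $T$ with $\frac12-2e^{-T}\ge\delta$. By \eqref{eq:round}, the
errors in the first $t$ rounds sum to at most
$$
cT\sum_{i\le t}\frac{1+|z^{(i)}|}{\log(i+1)}=O\Big(\frac t{\log t}\Big)
\qquad\mu\text{-a.s.},
$$
as one sees by splitting the sum at $i=\sqrt t$ and using the law of large numbers.
Thus $\bar e_n(\mu,\nu)=O(1/\log n)$.
\end{proof}

\subsection{Tightness of the rate}
The rates in Theorem~\ref{th:no} cannot be replaced by $o(1/\log n)$, whichever
chains from $\HM$ are used.

\begin{theorem}\label{th:yes}
For every finite $\X$ there is a predictor $\rho$ with the following property. For
each $\nu\in\HM$ there is a constant $C_\nu$ such that, for every source $\mu$
predicted by $\nu$, $\mu$-a.s.\ for all large $n$,
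$$
e_n(\mu,\rho)\le e_n(\mu,\nu)
+C_\nu\Big(\bar e_n(\mu,\nu)+\sqrt{\tfrac{\log n}n}\Big)\log n .
$$
In particular, $\rho$ predicts every $\mu$ that some $\nu\in\HM$ predicts with
$\bar e_n(\mu,\nu)=o(1/\log n)$ a.s. This includes every $\mu$ for which
$e_n(\mu,\nu)=o(1/\log n)$ a.s.\ for some $\nu\in\HM$.
\end{theorem}

The predictor fits a chain to the observed frequencies of words and applies it to
the last $O(\log n)$ symbols. Its analysis takes four lemmas. The letter $C$ denotes
constants that may depend on $\nu$ and may change from line to line.

The \emph{rank} of $\nu\in\HM_k$ is the rank $d\le k$ of the infinite matrix
$(\nu(uv))_{u,v}$. Choose words $u_1,\dots,u_d$ and $v_1,\dots,v_d$ such that
$G:=(\nu(u_iv_j))_{i,j}$ is invertible, and set
$$
G_w:=(\nu(u_iwv_j))_{i,j},\qquad A_w:=G_wG^{-1},\qquad
\xi(u):=(\nu(uv_j))_j\,G^{-1},\qquad\eta(v):=(\nu(u_iv))_i ,
$$
where $\xi(u)$ is a row and $\eta(v)$ is a column. The row $\xi(u)$ gives the
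coordinates of the function $\nu(u\,\cdot)$ in the basis $\nu(u_i\,\cdot)$. It follows
that $\eta(wv)=A_w\eta(v)$, and hence
$$
A_{ww'}=A_wA_{w'},\qquad\nu(uwv)=\xi(u)A_w\eta(v).
$$
Let $\wedge^2A$ be the matrix of $2\times2$ minors of $A$. Put
$\Lambda(w):=\|\wedge^2A_w\|^{1/2}$, with the operator norm, and $\Lambda:=0$ if $d=1$.
By the Cauchy--Binet formula, $\Lambda(ww')\le\Lambda(w)\Lambda(w')$. So we can define
$$
\gamma(\nu):=\lim_{m\to\infty}\Big(\sum_{|w|=m}\Lambda(w)\Big)^{1/m}
=\inf_{m\ge1}\Big(\sum_{|w|=m}\Lambda(w)\Big)^{1/m}.
$$
Another choice of the words $u_i,v_j$ conjugates all the $A_w$ by one matrix, and so
does not change $\gamma(\nu)$. We measure the distance between sources, or between any
$[0,1]$-valued functions of words, by
$$
\Delta(\nu,\nu'):=\sum_{\ell\ge1}2^{-\ell}\max_{|w|=\ell}|\nu(w)-\nu'(w)| .
$$

\begin{lemma}\label{l:gamma}
Every $\nu\in\HM_k$ has $\gamma(\nu)<1$, and $\gamma$ is upper semicontinuous on the
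members of $\HM_k$ of a given rank. Moreover, if $\nu(uw)>0$ and $a\in\X$, then
\begin{equation}\label{eq:wedge}
|\nu(a|uw)-\nu(a|w)|\le C\Big(\frac{\Lambda(w)}{\nu(w|u)}\Big)^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $(X_t)_{t\in\mathbb Z}$ be the two-sided version of $\nu$, and let
$W:=X_{-m..-1}$. Fix words $u,v$. Let $U$ be the event that $u$ immediately precedes
$W$, and $V$ the event that $v$ starts at time $0$. The bounded martingale
$p_m:=\Pr(V|X_{-m..-1})$ converges in $L^1$. Hence
$$
\frac{\nu(uWv)}{\nu(W)}-\frac{\nu(uW)}{\nu(W)}\cdot\frac{\nu(Wv)}{\nu(W)}
=\E\big[1_U\,(p_{m+|u|}-p_m)\,\big|\,W\big]\to0\quad\text{in }L^1 .
$$
Thus $G_W/\nu(W)$ has entries in $[0,1]$, and its distance from a matrix of rank at
most one tends to $0$ in probability. Since $G_w=0$ when $\nu(w)=0$, we get
$$
\sum_{|w|=m}\Lambda(w)\le C\,\E\big\|\wedge^2\big(G_W/\nu(W)\big)\big\|^{1/2}\to0 .
$$
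So $\gamma(\nu)<1$. The same words $u_i,v_j$ can be used for all nearby sources of the
same rank. On these, $\gamma$ is an infimum of continuous functions, and is therefore
upper semicontinuous.

Finally, $\|\xi(u)\|\le C\nu(u)$ and, by stationarity, $\|\eta(w)\|\le C\nu(w)$. This
gives $\nu(w|u)\le C\nu(w)$. Apply the Cauchy--Binet formula to the rows
$\xi(u),\xi(\emptyset)$, the matrix $A_w$, and the columns $\eta(a),\eta(\emptyset)$,
where $\emptyset$ is the empty word. We obtain
$$
|\nu(uwa)\nu(w)-\nu(uw)\nu(wa)|\le C\nu(u)\Lambda(w)^2 .
$$
Dividing by $\nu(uw)\nu(w)$ proves \eqref{eq:wedge}.
\end{proof}

For an integer $K\ge2$, call $\nu$ \emph{$K$-regular} if $\gamma(\nu)<e^{-1/K}$ and
$\nu$ has an irreducible representation with at most $K$ states in which all nonzero
entries of the matrices $M_a$ are at least $1/K$.

The next lemma shows that the memory of $\nu$ remains short on any source that it
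predicts. The difficulty is that a small error does not bound likelihood ratios.
The source may repeatedly output symbols that $\nu$ considers extremely unlikely,
and these make the denominator in \eqref{eq:wedge} small.

\begin{lemma}\label{l:memory}
For each $K\ge2$ there is an integer $L_K$ with the following property. If $\nu$ is
$K$-regular and predicts $\mu$, then $\mu$-a.s., for all large $n$, all $a\in\X$ and
all $m$ with $3L_K\log n\le m\le n/4$,
$$
|\nu(a|x_{1..n})-\nu(a|x_{n-m+1..n})|\le1/n .
$$
\end{lemma}

\begin{proof}
Take a representation as in the definition of $K$-regularity. For a word $v$, let
$I(v):=\{i:(M_v\one)_i>0\}$. Among the words for which $I(v)$ is nonempty and has the
least possible size, fix a shortest one, $v$. Its length depends only on the
positions of the zeros in the matrices, so it is bounded in terms of $K$. If
$\nu(uvy)>0$, then $\emptyset\ne I(vy)\subset I(v)$, and therefore $I(vy)=I(v)$.
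Consequently
\begin{equation}\label{eq:reset}
\nu(uvy)\ge K^{-|vy|}\sum_{i\in I(v)}(\pi M_u)_i\ge K^{-|vy|}\nu(uv).
\end{equation}

Put $\zeta:=1/(64K\log K)$ and $\beta:=4^{-1/\zeta}$. From any state, the chain outputs
$v$ within $K+|v|$ steps with probability at least $K^{-K-|v|}$. So there is
$L=L_K\ge16K$, depending only on $K$, such that from any state the next $L$ symbols
contain $v$ with probability at least $1-\beta/2$.

Divide time into consecutive \emph{segments} of length $L$. Call a segment \emph{bad}
if its content does not contain $v$, or if the conditional probability of its content,
given the past, is more than twice as large under $\mu$ as under $\nu$. Otherwise call
it \emph{good}. Let $\epsilon_t$ be the total variation distance between the two
conditional laws of $x_{t+1..t+L}$ given $x_{1..t}$. Replacing the conditional
probabilities one step at a time gives
$$
\epsilon_t\le\E_\mu\Big[\sum_{i=0}^{L-1}e_{t+i}(\mu,\nu)\,\Big|\,x_{1..t}\Big].
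$$
If uniformly bounded variables $Z_t$ tend to $0$ a.s., then so does
$\E[Z_t|x_{1..t}]$ \cite[Theorem~2]{BD}. Hence $\epsilon_t\to0$ a.s. The conditional
$\mu$-probability that the segment following time $t$ is bad is at most
$\beta/2+3\epsilon_t$, which is eventually at most $\beta$.

Let $\chi_i$ be the indicator that segment $i$ is bad and that its conditional
probability of being bad was at most $\beta$. Almost surely, $\chi_i$ is the indicator
of badness for all large $i$. Also, $\E_\mu\prod_{i\in J}\chi_i\le\beta^{|J|}$ for every
finite set $J$. So, among $2h$ given segments, the probability that at least $2\zeta h$
have $\chi_i=1$ is at most $4^h\beta^{2\zeta h}=4^{-h}$.

Now let $n,m$ be as in the statement, and write $u:=x_{1..n-m}$ and
$w:=x_{n-m+1..n}$. Let $h$ be the number of segments that meet the window $(n-m,n]$.
Then $3\log n\le h\le m/L+2$. Consider these segments together with the $h$ preceding
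ones; all of them start after time $n/2-4L$. By the Borel--Cantelli lemma, almost
surely for all large $n$ and all admissible $m$, fewer than $2\zeta h$ of these $2h$
segments are bad. In addition, declare bad the first and the last segment that meet
the window.

At least one of the $h$ preceding segments is good. Hence every maximal run of bad
segments that meets the window comes immediately after a good segment, which contains
$v$. If the run has $\ell$ segments, then by \eqref{eq:reset} the sum of
$-\log\nu(x_t|x_{1..t-1})$ over any part of it is at most
$(\ell+1)L\log K\le2\ell L\log K$. Each good segment in the window contributes at most
$\log2$ to the log-likelihood ratio. Therefore, for large $n$,
\begin{equation}\label{eq:lr}
\log\frac{\mu(w|u)}{\nu(w|u)}\le h\log2+2(2\zeta h+2)L\log K
\le\frac m{8K}+O(1)\le\frac m{4K}.
\end{equation}

On the other hand, for all large $m$ and whatever $\mu$ is,
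$$
\E_\mu\frac{\Lambda(w)}{\mu(w|u)}\le\sum_{|y|=m}\Lambda(y)\le e^{-m/K}.
$$
By Markov's inequality, $\Lambda(w)>e^{-m/(2K)}\mu(w|u)$ has probability at most
$e^{-m/(2K)}$. This is summable over $n$ and $m\ge48K\log n$. Combining the
Borel--Cantelli lemma with \eqref{eq:lr}, we eventually have
$\Lambda(w)/\nu(w|u)\le e^{-m/(4K)}$. The lemma now follows from \eqref{eq:wedge}.
\end{proof}

Let $\hat\nu_n(w)$ be the number of occurrences of $w$ in $x_{1..n}$, divided by $n$.

\begin{lemma}\label{l:freq}
If $\nu\in\HM$ predicts $\mu$, then $\mu$-a.s., for all large $n$,
$$
\Delta(\hat\nu_n,\nu)\le C\big(\bar e_n(\mu,\nu)+\sqrt{\log n/n}\big).
$$
\end{lemma}

\begin{proof}
Take an irreducible representation and a word $w$ of length $\ell\ge1$. The matrix
$I-P$ is invertible on the space of columns with $\pi$-mean zero. So the equation
$(I-P)\psi=M_w\one-\nu(w)\one$ has a solution with $\|\psi\|_\infty\le C$, uniformly in
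$w$. Put $\pi_t:=\pi M_{x_{1..t}}/\nu(x_{1..t})$ and
$$
Y_t:=\sum_{i=1}^t\Big(\nu(w\text{ starts at time }i\,|\,x_{1..t})-\nu(w)\Big)+\pi_t\psi .
$$
Since $\E_\nu[\pi_{t+1}|x_{1..t}]=\pi_tP$, the equation for $\psi$ shows that $Y_t$ is a
$\nu$-martingale. It differs from $t(\hat\nu_t(w)-\nu(w))$ by at most $\ell+C$, so its
increments are bounded by $C\ell$. Hence
$$
\big|\E_\mu[Y_{t+1}-Y_t|x_{1..t}]\big|\le C\ell\,e_t(\mu,\nu).
$$
Subtract these conditional means and apply Azuma's inequality under $\mu$. The number
of words of length at most $\log_2n$ is polynomial in $n$. So, for a large enough $C$,
almost surely for all large $n$ all these words satisfy
$$
|\hat\nu_n(w)-\nu(w)|\le C|w|\big(\bar e_n(\mu,\nu)+\sqrt{\log n/n}\big).
$$
Longer words contribute at most $2/n$ to $\Delta$.
\end{proof}

Two chains that are close in $\Delta$ may give very different forecasts after a rare
word, for example if a transition is forbidden in only one of them. To prevent this,
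we fit the chain within a suitable subset of the models.

\begin{lemma}\label{l:strata}
There are $\Delta$-compact sets
$\emptyset=\mathcal F_0\subset\mathcal F_1\subset\cdots$ with union $\bigcup_k\HM_k$
and with the following property. Each
$\nu\in\HM\cap(\mathcal F_i\setminus\mathcal F_{i-1})$ has a neighbourhood $U$ in
$\mathcal F_i$ and constants $K,C$ such that every $\nu'\in U$ is $K$-regular and, for
all words $w$,
\begin{equation}\label{eq:mult}
e^{-C|w|\Delta(\nu,\nu')}\nu(w)\le\nu'(w)\le e^{C|w|\Delta(\nu,\nu')}\nu(w).
\end{equation}
\end{lemma}

\begin{proof}
In a representation with $k$ states, the span of the rows $\pi M_u$ is attained on
words of length less than $k$. The same is true of the columns $M_v\one$. Thus the
rank is a semialgebraic function of the representation. The same observation, applied
to the difference of two representations, shows that a member of $\HM_k$ is determined
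by the probabilities of the words of length $2k$. These probabilities are polynomials
on the compact semialgebraic set of representations. They therefore identify $\HM_k$
homeomorphically with a compact semialgebraic subset of a Euclidean space.

We use two standard facts \cite[Chapters 4, 6 and 7]{vdD}. First, a semialgebraic
surjection has a semialgebraic section. Second, if $\Phi$ is a semialgebraic map on a
nonempty semialgebraic set $V$, then there is a relatively closed semialgebraic set
$V'\subset V$ of smaller dimension such that $V\setminus V'$ is an embedded $C^1$
manifold on which $\Phi$ is $C^1$. (In a $C^1$ cell decomposition for $\Phi$, remove the
closures of the lower-dimensional cells and the frontiers of the other cells.)

By the first fact, choose a representation $\sigma(\nu)$ that depends semialgebraically
on $\nu\in\HM_k$. Let $\Phi(\nu)$ consist of $\sigma(\nu)$, the indicators of its zero
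entries, and the rank of $\nu$. Repeated use of the second fact gives compact sets
$$
\emptyset=V_{k,0}\subset V_{k,1}\subset\dots\subset V_{k,l_k}=\HM_k
$$
such that $\Phi$ is locally Lipschitz on each $V_{k,l}\setminus V_{k,l-1}$. In particular,
the rank and the positions of the zeros are locally constant there. Let the
$\mathcal F_i$ be the sets $\HM_{k-1}\cup V_{k,l}$, for $k\ge1$ and $1\le l\le l_k$,
listed in lexicographic order of $(k,l)$.

Let $\nu\in\HM$ first appear in $\mathcal F_i=\HM_{k-1}\cup V_{k,l}$. Then $k$ is its least
number of states, so $\sigma(\nu)$ is irreducible. Since $\mathcal F_{i-1}$ is closed, a
small neighbourhood $U$ of $\nu$ in $\mathcal F_i$ lies in $V_{k,l}\setminus V_{k,l-1}$.
For $\nu'\in U$, the representations $\sigma(\nu')$ and $\sigma(\nu)$ have the same zeros,
and their nonzero entries have ratios between $e^{-C\Delta(\nu,\nu')}$ and
$e^{C\Delta(\nu,\nu')}$. The probability of $w$ is a sum of products of $|w|+1$ entries,
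which gives \eqref{eq:mult}. By Lemma~\ref{l:gamma}, after shrinking $U$, all its members
are $K$-regular for one $K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:yes}]
Given $x_{1..n}$, let $\mathcal B_n$ be the set of sources $\nu'$ with
$\Delta(\hat\nu_n,\nu')\le1/\log n$. The predictor proceeds as follows.
\begin{enumerate}
\item Find the least $i$ such that $\mathcal F_i\cap\mathcal B_n\ne\emptyset$, and a point
$\nu_n\in\mathcal F_i$ nearest to $\hat\nu_n$.
\item Find the least $K_n\ge2$ such that all members of $\mathcal F_i\cap\mathcal B_n$ are
$K_n$-regular, and put $m:=\lceil3L_{K_n}\log n\rceil$.
\item Output $\rho(\cdot|x_{1..n}):=\nu_n(\cdot|x_{n-m+1..n})$.
\end{enumerate}
If any of these objects is undefined, it outputs the uniform distribution.

Let $\nu\in\HM$ predict $\mu$, and write $\Delta_n:=\Delta(\hat\nu_n,\nu)$. We claim that,
almost surely, for all large $n$ and all $a\in\X$,
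\begin{equation}\label{eq:final}
|\rho(a|x_{1..n})-\nu(a|x_{1..n})|\le1/n+C\Delta_n\log n .
\end{equation}
With $C\ge1$ this is trivial when $\Delta_n>1/\log n$. So assume that
$\Delta_n\le1/\log n$. Then $\mathcal B_n$ contains $\nu$ and lies within distance
$2/\log n$ of it. Let $\nu\in\mathcal F_i\setminus\mathcal F_{i-1}$, and take $U$ and $K$
from Lemma~\ref{l:strata}. For large $n$, the set $\mathcal B_n$ misses
$\mathcal F_{i-1}$, and $\mathcal F_i\cap\mathcal B_n\subset U$. Thus the predictor selects
this $i$, and
$$
\nu_n\in U,\qquad\Delta(\nu_n,\nu)\le2\Delta_n,\qquad K_n\le K,\qquad
\nu\text{ is $K_n$-regular}.
$$
Put $w:=x_{n-m+1..n}$, which has $\nu(w)>0$. Lemma~\ref{l:memory}, applied to the
finitely many possible values of $K_n$, gives $|\nu(a|x_{1..n})-\nu(a|w)|\le1/n$. Since
$m\le C\log n$, the product $m\Delta_n$ is bounded. So \eqref{eq:mult} gives
$$
|\nu_n(a|w)-\nu(a|w)|\le e^{Cm\Delta_n}-1\le C\Delta_n\log n .
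$$
This proves \eqref{eq:final}. Lemma~\ref{l:freq} and the triangle inequality give the
bound in the theorem. For its last sentence, note that the averages of a bounded
sequence that is $o(1/\log n)$ are again $o(1/\log n)$.
\end{proof}

For a sequence $\epsilon_n\to0$, consider the sources for which some $\nu\in\HM$ has
$e_n(\mu,\nu)=O(\epsilon_n)$ a.s., over an alphabet with at least two symbols. By the two
theorems, they have a common predictor if $\epsilon_n\log n\to0$, and have none if
$\epsilon_n\log n\to\infty$. When the rate is imposed on $\bar e_n$ instead (keeping
$e_n\to0$), the borderline is settled as well: $o(1/\log n)$ suffices and $O(1/\log n)$
does not. We do not settle the borderline case $e_n=O(1/\log n)$. We also make no claim
about the computational cost of the predictor.

\subsection{Other sets of predictors and other measures of quality}
Hidden states are essential in Theorem~\ref{th:no}. For finite memory, a rule of the kind
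used in \cite{MW} works without any assumption on the rate.

\begin{proposition}\label{pr:mem}
There is one predictor that predicts every source predicted by some stationary ergodic
Markov process of finite order.
\end{proposition}

\begin{proof}
Take the longest suffix $w$ of $x_{1..n}$ that has length at most $\log n$ and at least
$\sqrt n$ earlier occurrences. Output the empirical distribution of the symbols that
followed these occurrences. There are polynomially many choices of the word and of its
number of occurrences. So, by Azuma's inequality and the Borel--Cantelli lemma, this
forecast is a.s.\ within $o(1)$ of the average of the conditional distributions of $\mu$
at those times.

Suppose that $\mu$ is predicted by a stationary ergodic Markov process $\nu$ of order $k$.
Then $\nu\in\HM$. By Lemma~\ref{l:freq}, every word of length $k$ that occurs has positive
limiting frequency. Hence eventually $|w|\ge k$, and the forecast of $\nu$ at each of those
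times equals $\nu(\cdot|x_{1..n})$. Finally, the average of $e_t(\mu,\nu)$ over at least
$\sqrt n$ distinct times tends to $0$.
\end{proof}

The impossibility is not specific to the absolute error. In Step~1 of the proof of
Theorem~\ref{th:no}, the logarithms of the nonzero quantities among
$f_\theta,1-f_\theta,g_\theta,1-g_\theta$ have $\theta$-derivatives of absolute value at most
$|z|$. On words with $|z|\ge q_j/2$, a trial only lowers a probability that is at most
$e^{-q_j/2}$. Since $q_jr_j\to0$, the sources constructed there satisfy
$$
\mu(a|x_{1..n})\le(1+o(1))\,\nu(a|x_{1..n})\qquad\text{for both symbols }a .
$$
So the one-step KL divergence of $\nu$ tends to $0$ a.s., while that of $\rho$ does not, by
Pinsker's inequality. There is therefore no universal predictor for almost sure unaveraged
KL divergence, nor for the squared error. For these losses too, the positive answer for
finitely many hidden states in \cite{RR15} does not survive the passage to almost sure
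convergence without averaging.

\end{document}
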